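# Optimal Coordinated Uncoded Caching in Poisson Networks with Sublinear Spare SIC Capability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Poisson networks, coded caching is usually compared with an uncoded design in which base stations (BSs) choose their subfiles independently. We ask how much of the coding gain survives when the uncoded placement may depend on all BS locations. A file is split into $m$ subfiles, each BS stores one of them, and a user decodes at most its $m+g$ nearest BSs by successive interference cancellation (SIC). We prove that, for $m\to\infty$ and $(\ln m)^8\le g=o(m)$, the best stationary placement makes the whole file available with probability
$$\Big(\min\big\{g^2/m,\ (g/m)^{2/3}\big\}\Big)^{1+o(1)}.$$
The exponent therefore has a phase transition at $g=m^{1/4}$. Coding gives probability one, and independent placement gives an exponentially small probability. The same law governs the successful transmission probability when the file size is at most a small constant times $1/m$ bits per channel use. The upper bound holds for all file sizes and all $1\le g\le m$.

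## I. Introduction

Splitting files across the caches of nearby BSs lets a user reach more content than one cache can hold. A basic design choice is whether the stored pieces should be coded. In [1], the authors optimize coded placement and whole-file placement for a given finite topology. In [2], the authors prove that random linear coding outperforms independent uncoded placement, and quantify the gain for a Poisson point process (PPP). In [3], Jiang and Cui add SIC to the delivery phase. They compare random linear network coding (RLNC) with an uncoded caching (UC) design, whose loss is that of a coupon collector.

Both [2] and [3] let each BS draw its subfile independently. An operator, however, knows where its BSs are. In [4], the BSs of a hexagonal cluster store distinct subfiles, and the analysis concerns a user at the cluster center. In [5], hard-core thinning separates copies of whole files. These works evaluate particular coordinated designs. To our knowledge, no nontrivial upper bound covering all placements in the model of [3] is known. It has thus been unclear whether the reported gain comes from coding or from the lack of coordination.

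An uncoded placement is a coloring of the BSs. In [6], the authors color arbitrary point sets with $m$ colors so that every half-plane with $2m-1$ points contains all colors. In [7], the authors split a random multiple cover by disks into a fixed number of covers. Neither result treats a growing number of colors with only $o(m)$ spare points. We study this regime, and make the following contributions.

- First, we prove an upper bound for all placements. It has two sources: the fluctuations of the PPP give $g^2/m$, and the curvature of disks gives $(g/m)^{2/3}$.
- Next, for $(\ln m)^8\le g\le m$, we construct a placement with the same exponents.
- Finally, for a large library of small, equally popular files and large SIC capability, we show that RLNC keeps a constant-factor advantage over every coordinated uncoded design.

The upper bound uses standard rescaling and cone arguments from geometric measure theory [8], and the idea behind Oberlin's affine dimension [9]. The construction uses disjoint paths, as in barrier coverage [10], and a dyadic discrepancy estimate of the kind used in random matching [11], [12].

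## II. System Model and Performance Metric

### A. Network Model

We adopt the network of [3]. The BSs form a homogeneous PPP $\Phi$ in $\mathbb R^2$, at distances $d_1\le d_2\le\cdots$ from a typical user at the origin. The path loss exponent is $\alpha>2$, the channels $h_i\sim\mathcal{CN}(0,1)$ are independent, and noise is neglected. We write $\Phi(A)$ for the number of BSs in $A$ and $|A|$ for its area.

### B. Caching Designs

A file of $S$ bits is split into $m$ equal subfiles. Under RLNC, each BS stores one coded subfile, and any $m$ of these are assumed to determine the file.

A *coordinated UC design* is a random coloring $\chi:\Phi\to\{1,\dots,m\}$ such that $(\Phi,\chi)$ is stationary and independent of the fading. BS $p$ stores subfile $\chi(p)$. The coloring may depend on all of $\Phi$. Independent uniform colors give the UC design of [3].

### C. File Transmission and Reception

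The user has SIC capability $M=m+g$, and we call $g\ge0$ the *spare capability*. It decodes in distance order until it has the file or has decoded $M$ signals. With bandwidth $W$ and slot length $T$, stage $j$ succeeds if
$$\frac{|h_j|^2d_j^{-\alpha}}{\sum_{i>j}|h_i|^2d_i^{-\alpha}}>\theta\triangleq2^{S/(mWT)}-1 .$$

### D. Performance Metric

Let $q(\chi)$ be the probability that the user recovers the file. Let $P(\chi)$ be the probability that its $M$ nearest BSs carry all $m$ colors.

**Problem 1 (Coordinated UC Design).** Determine $P^*(m,M)\triangleq\sup_\chi P(\chi)$ and $q^*(m,M)\triangleq\sup_\chi q(\chi)$.

Except in Corollary 2, we assume $m\ge2$ and $g\le m$. By scale invariance, we set the BS density to $M/\pi$. Put $L\triangleq(\ln m)^2$. The letters $c,C$ denote positive constants, independent of $m$ and $g$, which may change from line to line.

**Lemma 1.** We have $q(\chi)\le P(\chi)$, and $q(\chi)\to P(\chi)$ as $S\to0$. There is $c_\alpha>0$ such that, if $S\le c_\alpha WT/m$, then $q(\chi)\ge P(\chi)/2-Ce^{-cm}$, and RLNC succeeds with probability at least $1/2-Ce^{-cm}$.

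*Proof:* See Appendix A. ∎

It therefore suffices to study $P^*$. For independent colors, negative association of occupancy counts [13] gives
$$P(\chi)\le\big(1-(1-1/m)^M\big)^m\le e^{-m/16}.$$

## III. Performance Analysis of Coordinated UC Designs

In this section, we first describe a constraint obeyed by every coloring. We then use it in two ways to bound $P^*$.

### A. A Constraint on Served Locations

Let $r(x)$ be the distance from $x$ to its $M$th nearest BS. Let $D_x$ be the closed disk with center $x$ and radius $r(x)$. We call $x$ *served* if $D_x$ contains exactly $M$ BSs and all $m$ colors. Let $G$ be the set of served locations in $Q\triangleq[0,1]^2$. By stationarity, $P(\chi)=\mathbb E|G|$.

Consider Boolean combinations of at most six sets, open or closed. Each set is either an axis-parallel half-plane or a disk of radius at most $2$ centered in $[-10,10]^2$. We call $\Phi$ *regular* if the intersection $A$ of every such combination with $[-20,20]^2$ satisfies
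$$\Big|\Phi(A)-\frac M\pi|A|\Big|\le L\big(\sqrt{m|A|}+1\big).\tag{1}$$

**Lemma 2.** For large $m$, $\Phi$ is regular with probability at least $1-m^{-3}$. If $\Phi$ is regular and $x,y\in[-5,5]^2$, then $0.9\le r(x)\le1.1$ and
$$|r(x)-r(y)|\le CL\sqrt{|x-y|/m}.\tag{2}$$

*Proof:* See Appendix B. ∎

For three disks, define
$$\tau(B_0,B_1,B_2)\triangleq\Phi\big(B_0\setminus(B_1\cup B_2)\big)-\Phi\big((B_1\cap B_2)\setminus B_0\big).$$
This quantity does not depend on the coloring. Nevertheless, it must be small for served locations that are surrounded by other served locations.

**Lemma 3.** Let $x_0,x_1,x_2$ be served. Then $|\tau(D_{x_0},D_{x_1},D_{x_2})|\le9g$ in each of the following cases.

(i) There are served $y_1,\dots,y_5$ such that every point of $D_{x_0}\cup D_{x_1}\cup D_{x_2}$ lies in at least two of the $D_{y_j}$.

(ii) There are served $y_1,y_2,y_3$ such that $D_{x_1}\cup D_{x_2}\subset D_{y_1}\cup D_{y_2}\cup D_{y_3}$, and $D_{x_0}\subset D_{x_1}\cup D_{x_2}\cup D_{y_j}$ for both $j=2$ and $j=3$.

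*Proof:* See Appendix C. ∎

### B. Performance Analysis in Small Spare Capability Regime

For locations at mutual distances of order $\lambda$, the value of $\tau$ fluctuates by about $\sqrt{m\lambda}$. Lemma 3 then prevents $G$ from being more than one-dimensional at scales above $g^2/m$.

**Lemma 4 (Fluctuation Bound).** Fix $\eta\in(0,1/10)$. For large $m$ and $1\le g\le m$, the following holds with probability at least $1-m^{-2}$. The process $\Phi$ is regular, and for every coloring and every disk $B$ of radius $\lambda\le1/L$,
$$|G\cap B|\le\lambda\,m^{\eta}g^2/m .$$

*Proof:* See Appendix D. ∎

### C. Performance Analysis in Large Spare Capability Regime

For a triangle of area $\Delta$, curvature contributes about $2M\Delta/\pi$ to $\tau$. Hence served triangles deep inside $G$ must have area $O(g/m)$. Applying this observation in ellipses, rather than only in disks, gives the exponent $2/3$.

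**Lemma 5 (Curvature Bound).** Fix $\eta\in(0,1/10)$. If $g\ge1$ and $g/m$ is sufficiently small, then with probability at least $1-m^{-2}$ every coloring satisfies $|G|\le C(g/m)^{2/3-4\eta}$.

*Proof:* See Appendix E. ∎

Define $\Psi(m,g)\triangleq\min\{g^2/m,(g/m)^{2/3}\}$.

**Theorem 1 (Upper Bound for All Designs).** For every $\eta>0$ there is $C_\eta$ such that, for all $1\le g\le m$ and all file sizes,
$$q^*(m,m+g)\le P^*(m,m+g)\le C_\eta\,\Psi(m,g)^{1-\eta}.$$

*Proof:* We may assume $\eta<1/10$. By enlarging $C_\eta$, we may also assume that $g/m$ is small, and hence that $m$ is large.

If $g\le m^{1/4}$, then $\Psi=g^2/m\le m^{-1/2}$. Cover $Q$ by $O(L^2)$ disks of radius $1/L$, and apply Lemma 4 with $\eta/4$. If $g>m^{1/4}$, apply Lemma 5 with $\eta/6$. In both cases, the exceptional event contributes at most $m^{-2}\le\Psi$ to $\mathbb E|G|$. ∎

Thus a success probability bounded away from zero requires $g=\Omega(m)$. Lemmas 4 and 5 hold for all colorings at once, so the bound also applies to a placement optimized for users in $Q$ alone.

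## IV. Performance Optimization of Coordinated UC Designs

In this section, we first show that the exponents in Theorem 1 are attained. We then compare the optimal design with RLNC.

### A. Optimal Exponents

The proofs of Lemmas 4 and 5 suggest serving a thin strip. Our design covers such a strip by $m$ disjoint chains of BSs and assigns one subfile to each chain.

**Theorem 2 (Performance of Strip Design).** There is an absolute constant $c>0$ such that, for large $m$ and $(\ln m)^8\le g\le m$,
$$P^*(m,m+g)\ge c\min\Big\{\frac{g^2}{m(\ln m)^8},\ \Big(\frac gm\Big)^{2/3}\Big\}.$$

*Proof:* See Appendix F. ∎

For large $m$, the logarithmic factor affects the minimum only when $g\le m^{1/3}$, and there it is $\Psi^{o(1)}$. Combining Lemma 1 with Theorems 1 and 2 gives our main result.

**Corollary 1 (Asymptotic Solution to Problem 1).** If $m\to\infty$ and $(\ln m)^8\le g=o(m)$, then $P^*(m,m+g)=\Psi(m,g)^{1+o(1)}$. In particular, for $g=\lfloor m^\gamma\rfloor$,
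$$P^*(m,m+g)=\begin{cases}m^{-(1-2\gamma)+o(1)},&0<\gamma\le1/4,\\ m^{-2(1-\gamma)/3+o(1)},&1/4\le\gamma<1.\end{cases}$$
The same holds for $q^*$ if $S\le c_\alpha WT/m$.

**Remark 1 (No Spare Capability).** For $g=0$ we obtain only
$$cm^{-2}\le P^*(m,m)\le m^{-1+o(1)}.$$
The upper bound follows by monotonicity in $M$. For the lower bound, note that for regular $\Phi$ only $n=O(m)$ BSs lie within distance $2$ of $Q$. Their order-$m$ Voronoi diagram has $O(m(n-m))$ cells [14], so some cell covers area $cm^{-2}$ of $Q$. Give its $m$ BSs distinct colors, and tile the plane as at the end of Appendix F.

### B. Comparison with RLNC Caching Design

Now consider $N$ files and caches of $K$ files, as in [3]. Each cached file $n$ is split into $m_n\le M$ subfiles, with $\sum_n1/m_n\le K$.

**Corollary 2.** There are absolute constants $c>0$ and $M_0$ with the following property. Suppose $M\ge M_0$, $N\ge KM$, and all files are equally popular. As $S\to0$, RLNC attains successful transmission probability $KM/N$. Every coordinated UC design attains at most $(1-c)KM/N$.

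*Proof:* For RLNC, cache $KM$ files with $m_n=M$. A UC design attains at most
$$\frac1N\sum_nP^*(m_n,M)\le\frac KN\max_{m\le M}mP^*(m,M).$$
Terms with $m\le(1-c)M$ are at most $(1-c)M$. For the other terms, Theorem 1 and monotonicity in $M$ give $P^*(m,M)\le1/2$ when $c$ is small and $M$ is large. ∎

## V. Conclusion

For $(\ln m)^8\le g=o(m)$, we determined the exponent of the best uncoded placement on a PPP. Coordination improves an exponentially small probability to a power law, but it cannot replace coding unless the spare SIC capability is linear in $m$. The exponent at $g=0$ remains open. Our upper bound uses compactness, so it does not give an explicit rate for the $o(1)$ term.

## Appendix A: Proof of Lemma 1

Recovery requires all colors, and every signal-to-interference ratio is positive almost surely. This proves the first two claims.

The numbers $Md_i^2$ are the arrival times of a unit-rate Poisson process. Outside an event of probability $Ce^{-cm}$, we have $i/2\le Md_i^2\le2i$ for all $i\ge M$. Given such a $\Phi$ and any coloring, stage $j\le M$ fails with probability at most
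$$\theta\sum_{i>j}(d_j/d_i)^\alpha\le\theta\Big(M+\sum_{i>M}(4M/i)^{\alpha/2}\Big)\le C_\alpha\theta M .$$
If $S\le c_\alpha WT/m$ with $c_\alpha$ small, then $\theta\le c_\alpha/m^2$. By a union bound, all $M$ stages succeed with conditional probability at least $1/2$. This proves the remaining claims.

## Appendix B: Proof of Lemma 2

Round the parameters of the disks and half-planes to multiples of $m^{-2}$, shrinking or enlarging the sets slightly. Each set in (1) then lies between two members of a fixed family of $m^{O(1)}$ sets, whose areas differ by $O(m^{-2})$. By Bernstein's inequality, a given member has deviation more than half that allowed in (1) with probability at most $2e^{-cL}$. A union bound proves regularity. Applying (1) to disks gives $0.9\le r(x)\le1.1$.

Let $d=|x-y|$. Since $r$ is $1$-Lipschitz, (2) holds if $d\le1/m$. Otherwise, assume $r(y)>r(x)$, and let $B$ be the interior of $D_y$. Since $\Phi(B)<M\le\Phi(D_x)$, we have $\Phi(B\setminus D_x)\le\Phi(D_x\setminus B)$. Both sets have area $O(d)$, and their areas differ by $\pi(r(y)^2-r(x)^2)$. Thus (1) gives $m(r(y)-r(x))\le CL\sqrt{md}$.

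## Appendix C: Proof of Lemma 3

At most eight disks are involved. Call a color *simple* if it occurs exactly once in each of them. Each disk repeats at most $g$ colors, so at least $m-8g$ colors are simple. Each disk therefore contains at most $9g$ BSs of non-simple colors. These contribute between $-9g$ and $9g$ to $\tau$.

Fix a simple color, and let $p_i$ be its BS in $D_{x_i}$. Its contribution is
$$\mathbf 1[p_0\ne p_1,\ p_0\ne p_2]-\mathbf 1[p_1=p_2\ne p_0]=\mathbf 1[p_0,p_1,p_2\text{ are distinct}].$$
Suppose they are distinct. In case (i), they have at least six incidences with five disks, which contradicts simplicity. In case (ii), $p_0\notin D_{x_1}\cup D_{x_2}$, so $p_0\in D_{y_2}\cap D_{y_3}$. Then $p_1$ and $p_2$ both lie in $D_{y_1}$, again a contradiction. Hence simple colors contribute zero.

## Appendix D: Proof of Lemma 4

We begin with a fact that is also used in Appendix E.

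**Lemma 6.** Consider a sequence of regular configurations with $m\to\infty$. Let $\Lambda$ be a symmetric matrix with eigenvalues $\lambda\ge\omega>0$. Let $x,y\in Q$ satisfy $y-x=\Lambda v$, where $|v|\le2$. Suppose
$$\lambda^2/\omega\to0,\qquad m|v|\omega^2/(\lambda L^2)\to\infty .$$
Fix $\beta<\pi/2$. Then eventually, for every unit vector $e$ such that $\Lambda e$ and $v$ form an angle at most $\beta$, the segment from $x$ to $x+r(x)e$ lies in $D_y$.

*Proof:* Since $\lambda\to0$, we have $x\in D_y$. By (2),
$$|x+r(x)e-y|^2-r(y)^2\le-2r(x)\omega|v|\cos\beta+\lambda^2|v|^2+CL\sqrt{\lambda|v|/m}.$$
The right side is eventually negative, and $D_y$ is convex. ∎

Put $\delta=\eta/3$, $\lambda_0=m^\delta g^2/m$ and $a_0=m^{-\delta/2}\lambda_0$. Fix $k$ with $\delta\binom k2/5>6(k+1)+3$.

**Step 1: Generic disks have a large value of $\tau$.** Consider disks $B_0,\dots,B_k$ with centers in $Q$ and radii in $[1/2,2]$. Call them *$a$-generic* if, for every $1\le i<j\le k$, there is a set with the following two properties:

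- the indicators of all disks other than $B_i,B_j$ are constant on it;
- $B_i$ and $B_j$ cut it into four parts, each of area at least $a$.

Write $\tau_{ij}=\tau(B_0,B_i,B_j)$. We claim that, with probability at least $1-m^{-2}$, $\Phi$ is regular and
$$\max_{1\le i<j\le k}|\tau_{ij}|>9g\quad\text{for every $a_0$-generic tuple.}\tag{3}$$

First fix an $(a_0/2)$-generic tuple. Choose pairwise disjoint subsets of area $a_0/(4k^2)$, one in each of the $4\binom k2$ parts. For each pair $(i,j)$, the four BS counts form a $2\times2$ table. All entries are independent Poisson variables with a common mean $\bar n\asymp m^{\delta/2}g^2$. Condition on $\Phi$ outside these subsets, and on all row and column sums.

If $b_l$ is the indicator of $B_l$, a BS contributes
$$b_0(1-b_i)(1-b_j)-(1-b_0)b_ib_j$$
to $\tau_{ij}$. On table $(i,j)$, this equals $\pm b_ib_j$ plus an affine function of $(b_i,b_j)$. On any other table, it depends on at most one of the two indicators that vary there. Hence $\tau_{ij}$ equals a known constant plus or minus one entry of table $(i,j)$.

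These entries are conditionally independent and hypergeometric. Outside an event of probability $Ce^{-c\bar n}$, all row and column sums lie in $[\bar n,3\bar n]$. Stirling's formula then bounds each point probability by $C\bar n^{-1/2}$. For large $m$, it follows that
$$\Pr\big[\text{all }|\tau_{ij}|\le21gL\big]\le(CLm^{-\delta/4})^{\binom k2}+Ce^{-c\bar n}\le m^{-\delta\binom k2/5}.$$
There are $O(m^{6(k+1)})$ tuples with parameters in $m^{-2}\mathbb Z$. A union bound over the generic ones gives total probability $O(m^{-3})$.

Rounding an $a_0$-generic tuple to this grid gives an $(a_0/2)$-generic tuple. By (1), rounding a disk changes the membership of at most $2L$ BSs. Each $\tau_{ij}$ therefore changes by at most $12L$. This proves (3).

**Step 2: Rescaling the densest disk.** Assume regularity and (3). Fix a coloring with $|G|>0$. Among disks of radius $\lambda\le1/L$, choose $B=B(z,\lambda)$ maximizing $|G\cap B|/\lambda^{1+\delta}$. If $\lambda\le\lambda_0$, the maximum is at most $\pi\lambda_0^{1-\delta}\le m^{3\delta}g^2/m$, and the lemma follows.

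Suppose instead that $\lambda>\lambda_0$ along a sequence of such configurations and colorings with $m\to\infty$. Let $G'=((G\cap B)-z)/\lambda$. Along a subsequence, the uniform probability measures on $G'$ converge weakly to a measure $\mu$. Each point of $\operatorname{supp}\mu$ is a limit of points of $G'$. By maximality, an open disk of radius $t\le1$ has $\mu$-measure at most $t^{1+\delta}$. In particular, every Lipschitz graph is $\mu$-null.

Let $V_1,\dots,V_5$ be open cones of half-angle $5^\circ$, with axes $72^\circ$ apart. Consider the support points $x$ for which $x+V_j$ misses the support. No two of them differ by a vector of $V_j$, so they lie on a Lipschitz graph. Hence some support point $z^*$ sees a support point in each of the five cones.

A small neighborhood of $z^*$ has positive measure, and lines are null. This neighborhood therefore contains support points $z_0,\dots,z_k$, no three collinear. Approximate these points, and the five points in the cones, by points of $G'$. Undoing the scaling gives served locations $x_0,\dots,x_k$ and $y_1,\dots,y_5$.

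For each $l$, every direction is within $80^\circ$ of at least two of the vectors $y_j-x_l$. Since $m\lambda\ge m^\delta$, Lemma 6 applies with $\Lambda=\lambda I$. Every point of $D_{x_l}$ thus lies in two of the $D_{y_j}$. Lemma 3(i) gives $|\tau_{ij}|\le9g$ for all pairs, with $B_l=D_{x_l}$.

On the other hand, use polar coordinates about $z$, with direction $e$ and distance $r(z)+\lambda t$. By (2), the boundary of $D_{x_l}$ converges uniformly to the curve $t=e\cdot z_l$. Curves $i$ and $j$ cross transversally where $e\perp z_i-z_j$. No other curve passes through this crossing, since no three $z_l$ are collinear. The disks are therefore $c\lambda$-generic for some $c>0$ fixed along the sequence. Eventually $c\lambda\ge a_0$, which contradicts (3).

## Appendix E: Proof of Lemma 5

Put $\epsilon=g/m$ and $s=1/3+\eta$. Work on the event of Lemma 4 with parameter $\eta/2$, and assume $|G|>0$. Call a filled ellipse with semi-axes $\lambda\ge\omega$ *admissible* if $\omega\ge\epsilon^{-\eta}\lambda^2$. This implies $\lambda\le\epsilon^\eta$.

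Choose an admissible $E$ maximizing $|G\cap E|/|E|^s$, and put $\Gamma=|G\cap E|$. The maximum exists, because the ratio tends to zero with $|E|$. We claim that, for small $\epsilon$,
$$\Gamma\le\epsilon^{1-\eta}.\tag{4}$$
Given (4), the maximum is at most $\Gamma^{1-s}\le\epsilon^{2/3-2\eta}$. Covering $Q$ by $O(\epsilon^{-2\eta})$ admissible disks of radius $\epsilon^\eta$ then proves the lemma.

Suppose (4) fails along a sequence with $\epsilon\to0$. Constants below may depend on this sequence. We first note that
$$m\Gamma\lambda/L^2\to\infty.\tag{5}$$
If $g\ge\sqrt m$, then $m\Gamma\lambda\ge cm\Gamma^{3/2}\ge cm^{1/4}$. If $g<\sqrt m$, then $m\Gamma\ge gm^{\eta/2}$, while Lemma 4 gives $m\Gamma\le\lambda m^{\eta/2}g^2$. Hence $m\Gamma\lambda\ge(m\Gamma)^2/(m^{\eta/2}g^2)\ge m^{\eta/2}$.

**Step 1: The limit measure.** Use coordinates along the axes of $E$, and let $z$ be its center. Put $\Lambda=\operatorname{diag}(\lambda,\omega)$ and $x'=\Lambda^{-1}(x-z)$. Let $G'$ be the image of $G\cap E$. It lies in the unit disk and has area $\Gamma/(\lambda\omega)$. Let $\mu$ be a subsequential weak limit of the uniform probability measures on $G'$.

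Take any open ellipse with semi-axes $1/n$ and $1/n^2$. Its image under $\Lambda$ has area $|E|/n^3$ and major semi-axis at most $\lambda/n$, so the image is admissible. By maximality, the ellipse has $\mu$-measure at most $n^{-3s}$.

The boundary of a compact convex set can be cut into $O(n)$ arcs, each with length and interior turning at most $1/(4n)$. Each arc lies in one such ellipse. Since $n^{1-3s}\to0$, all convex boundaries and all lines are $\mu$-null.

It follows that $\mu$ is carried by the interior of the convex hull of its support. That interior is covered by countably many triangles with vertices in the support. Hence some open triangle with vertices $Y_1,Y_2,Y_3\in\operatorname{supp}\mu$ has positive measure. Choose two support points $z_0,z_1$ in it such that the line through them is not vertical and misses the vertices. Label the vertices so that this line separates $Y_1$ from $Y_2,Y_3$.

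**Step 2: Six served locations.** Put $d=z_0-z_1$. Obtain a unit vector $v$ by rotating $d/|d|$ through a small fixed angle toward the side of $Y_1$. For a small enough angle:

- the first coordinates of $d$ and $v$ are nonzero and have the same sign;
- the origin is interior to $\operatorname{conv}\{-d,\,v,\,Y_j-z_0\}$ for $j=2,3$.

Fix a small disk $U$ about $z_0$, inside the triangle, such that these properties hold uniformly when $z_0$ is replaced by any point of its closure.

Eventually $|G'\cap U|\ge c\Gamma/(\lambda\omega)$. By Fubini's theorem, there are $x_0',x_2'\in G'\cap U$ with
$$x_2'=x_0'+\sigma v,\qquad\sigma\ge c\Gamma/(\lambda\omega).$$
Since $\lambda^2\le\omega\le\lambda$, (5) gives
$$m\sigma\omega^2/\lambda\ \ge\ m\sigma\lambda^3\ \ge\ cm\Gamma\lambda\ \gg\ L^2.\tag{6}$$
Also choose $x_1',y_j'\in G'$ with $x_1'\to z_1$ and $y_j'\to Y_j$.

If the origin is uniformly interior to the convex hull of three vectors, every direction is within a fixed acute angle of one of them. For $i=1,2$, apply this to the three vectors $y_j'-x_i'$. For $j=2,3$, apply it to $x_1'-x_0'$, $v$ and $y_j'-x_0'$. By (6) and Lemma 6, we obtain all the inclusions in Lemma 3(ii). Therefore
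$$|\tau(D_{x_0},D_{x_1},D_{x_2})|\le9g.\tag{7}$$

**Step 3: Computing $\tau$.** The triangle $x_0x_1x_2$ has area $\Delta\asymp\sigma\lambda\omega\ge c\Gamma$. Put
$$A_+=D_{x_0}\setminus(D_{x_1}\cup D_{x_2}),\qquad A_-=(D_{x_1}\cap D_{x_2})\setminus D_{x_0}.$$
For a unit vector $e$, put $h(e)=\big(\min_{i=1,2}(x_0-x_i)\cdot e\big)_+$.

If $h(e)>0$, then $\Lambda e\cdot(x_0'-x_1')>0>\Lambda e\cdot v$. The condition on first coordinates forces $\lambda|e_1|\le C\omega|e_2|$. Thus $h\le C\sigma\omega$, and $h$ is supported on directions of total angle $O(\omega/\lambda)$. Consequently,
$$\int h(e)\,de\le C\sigma\omega^2/\lambda.\tag{8}$$

Let $\zeta$ be the circumcenter of the triangle. Let $\xi$ be the radical center of the disks, so that $\varrho=r(x_i)^2-|x_i-\xi|^2$ does not depend on $i$. For $i=1,2$,
$$2(x_0-\zeta)\cdot(x_0-x_i)=|x_0-x_i|^2,\qquad2(\xi-\zeta)\cdot(x_0-x_i)=r(x_i)^2-r(x_0)^2 .$$
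The vectors $x_0'-x_1'$ and $v$ are uniformly linearly independent. Using (2) and (6), we get
$$|\Lambda(x_0-\zeta)|\le C\lambda^2,\qquad|\Lambda(\xi-\zeta)|\le CL\sqrt{\lambda/(m\sigma)}=o(\lambda^2).$$
Hence $|\xi-\zeta|=o(\lambda^2/\omega)$ and $|\xi-x_0|\to0$. In particular, $\varrho>0$.

On the line $\xi+\mathbb Re$, the disk $D_{x_i}$ has endpoints $\rho_\pm(t_i)$, where
$$t_i=(x_i-\xi)\cdot e,\qquad\rho_\pm(t)=t\pm\sqrt{t^2+\varrho}.$$
Both functions are increasing and $2$-Lipschitz. Let $t_*=\max(t_1,t_2)$, so that $h(e)=(t_0-t_*)_+$.

If $h(e)>0$, the positive ray meets $A_+$ between $\rho_+(t_*)$ and $\rho_+(t_0)$. The negative ray meets $A_-$ between $\rho_-(t_*)$ and $\rho_-(t_0)$. If $h(e)=0$, both intersections are empty. Since $(\rho_+^2+\rho_-^2)/2=2t^2+\varrho$, integration in polar coordinates gives $|A_\pm|\le C\int h$ and
$$|A_+|-|A_-|=\int2h(e)\big(2(x_0-\xi)\cdot e-h(e)\big)\,de.\tag{9}$$

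We evaluate the right side with $\xi$ replaced by $\zeta$. Let $R$ be the circumradius and $\vartheta_i$ the angle at $x_i$. Place $x_0,x_1,x_2$ at polar angles $0,-2\vartheta_2,2\vartheta_1$ about $\zeta$. The integral becomes
$$2R^2\int_{-\vartheta_2}^{\vartheta_1}\Big(\cos^2\phi-\max\{\cos(\phi+2\vartheta_2),\cos(\phi-2\vartheta_1)\}^2\Big)d\phi=R^2\sum_{i=0}^2\sin2\vartheta_i=2\Delta,$$
where the maximum switches at $\phi=\vartheta_1-\vartheta_2$. By (8), this replacement changes (9) by at most $4|\xi-\zeta|\int h=o(\Delta)$.

Finally, by (1), (8) and (6), the counts $\Phi(A_\pm)$ differ from $M|A_\pm|/\pi$ by at most
$$CL\big(\sqrt{m\sigma\omega^2/\lambda}+1\big)=o(m\sigma\lambda\omega).$$
Therefore $\tau=(2+o(1))M\Delta/\pi\ge cm\Gamma\ge cg\epsilon^{-\eta}$. This contradicts (7) and proves (4).

## Appendix F: Proof of Theorem 2

Put $u=c_0\min\{g^2/(mL^4),(g/m)^{2/3}\}$, where $c_0$ is a small absolute constant. The constants $C$ below do not depend on $c_0$. Since $g\ge L^4$, we have $mu\ge L^2$ for large $m$. We show that, for regular $\Phi$, some coloring serves almost every point of $[0,1]\times[-u,u]$.

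For a BS $p=(p_1,p_2)$, let $\Omega_p=\{x\in[-5,5]^2:p\in D_x\}$. We define a finite directed graph, in which each condition is required for all $|y|\le u$.

- A BS $p\in[-4,4]^2$ is a vertex if $(p_1,y)\in\Omega_p$. We then write $[a_p(y),b_p(y)]$ for the component of $\{t:(t,y)\in\Omega_p\}$ containing $p_1$.
- There is an arc $p\to q$ if $a_q(y)\le b_p(y)$.
- A vertex is *initial* if $a_p(y)\le0$, and *terminal* if $b_p(y)\ge1$.

Along a path from an initial to a terminal vertex, the sets $\Omega_p$ cover the strip. It suffices to find $m$ vertex-disjoint such paths and give each its own color. By Menger's theorem, these paths exist if every vertex set $Z$ meeting all such paths has at least $m$ elements.

**Step 1: A local description of $\Omega_p$.** Fix $t_0\in[0,1]$ and put $r=r((t_0,0))$. For $|z|<r$, define $w(z)=\sqrt{r^2-z^2}$, $s(z)=z/w(z)$, and
$$\kappa(z)=C_1\Big(\frac{u^2}{w^3}+\frac{L\sqrt{u/m}}{w^{3/2}}+\frac{L^2}{mw^2}\Big),\qquad\tilde w(z)=w(z)-\kappa(z),$$
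where $C_1$ is a large absolute constant. We claim that $(t,y)\in\Omega_p$ whenever $|p_2|<r$, $|y|\le u$ and
$$|t-p_1|+\big(|t-t_0|-2u|s(p_2)|\big)_+\le\tilde w(p_2)+y\,s(p_2).\tag{10}$$
Note that (10) remains true as $t$ moves toward $p_1$.

To prove the claim, evaluate all functions at $p_2$. Inequality (10) implies $\kappa\le w+u|s|$, which forces $w^2\ge3u$ if $C_1\ge13$. Put $x=(t,y)$, $w'=w+ys$ and $\delta=w'-|t-p_1|$. Then
$$w/2\le w'\le3w/2,\qquad\kappa\le\delta\le w',\qquad|x-(t_0,0)|\le\delta+4u/w.$$
In particular, $x\in[-5,5]^2$. Direct expansion gives
$$|x-p|^2=(w'-\delta)^2+(p_2-y)^2\le r^2+2u^2/w^2-\delta w/2 .$$
By (2) and the arithmetic–geometric mean inequality,
$$r(x)^2\ge r^2-\delta w/4-CL^2/(mw)-CL\sqrt{u/(mw)}.$$
Since $\delta\ge\kappa$, we obtain $|x-p|\le r(x)$ for large $C_1$.

**Step 2: Every cut contains the BSs of a deformed disk.** Let $\mathcal R$ be the set of vertices reachable from initial vertices by paths avoiding $Z$. It contains no terminal vertex. Put $e_p=p_1+\tilde w(p_2)$, and define
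$$f(z)=\max\Big\{-u|s(z)|,\ \max_{p\in\mathcal R,\ |p_2|<r}\big(e_p-u|s(p_2)-s(z)|\big)\Big\}.$$
Then $|f(z)-f(z')|\le u|s(z)-s(z')|$.

The value $f(0)$ is nonnegative. It is continuous in $t_0$, because the term for $p$ tends to $-\infty$ as $r\downarrow|p_2|$. At $t_0=1$ we have $f(0)<1$. Otherwise, some $p\in\mathcal R$ has $e_p+ys(p_2)\ge1$ for all $|y|\le u$. Then either $p_1\ge1$ or $t=1$ satisfies (10), so $p$ would be terminal. We can therefore fix $t_0$ such that $f(0)=t_0$.

Put $\psi=C_2(\sqrt u+(L^2/m)^{1/3})$. Choose $C_2$ so large that $w\ge\psi$ implies $\tilde w\ge u|s|$. For small $c_0$ and large $m$, we have $\psi<1/2$. Define
$$V=\big\{(t,z):w(z)\ge\psi,\quad f(z)-\tilde w(z)<t\le f(-z)+\tilde w(z)\big\}.$$
We claim that $\Phi\cap V\subset Z$.

Let $q=(q_1,z)\in\Phi\cap V$. Since $|q_1-t_0|\le\tilde w(z)+u|s(z)|$, (10) holds for $q$ at $t=q_1$. Thus $q$ is a vertex. Since $e_q>f(z)$, it is not in $\mathcal R$.

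Put $t_y=f(-z)-ys(z)$. Then $|t_y-t_0|\le2u|s(z)|$. Either $t_y\ge q_1$ or $t_y$ satisfies (10) for $q$. In both cases, $a_q(y)\le t_y$.

If the first term attains the maximum in $f(-z)$, then $t_y\le0$, so $q$ is initial. Otherwise, let $p\in\mathcal R$ attain it. We have $e_p\le f(0)+u|s(p_2)|$ and
$$e_p=f(-z)+u|s(p_2)+s(z)|\ge t_0-u|s(p_2)|.$$
Hence $t=e_p+ys(p_2)$ is either at most $p_1$ or satisfies (10). It follows that
$$b_p(y)\ge e_p+ys(p_2)\ge t_y\ge a_q(y),$$
so $p\to q$. In either case, $q\notin\mathcal R$ forces $q\in Z$.

**Step 3: Counting the BSs in $V$.** The disk $D_{(t_0,0)}$ contains at least $m+g$ BSs. Its two caps with $w<\psi$ have area $O(\psi^3)$. By (1), they contain at most $C(mu^{3/2}+L^2)$ BSs.

We obtain $V$ from the rest of the disk by shifting its right and left boundaries horizontally by
$$\varphi_+(z)=f(-z)-t_0-\kappa(z),\qquad\varphi_-(z)=f(z)-t_0+\kappa(z).$$
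The terms in $f$ cancel on integration, so the area changes by $-2\int\kappa$.

Split the range of $z$ into $O(\ln m)$ intervals on which $z$ has constant sign and $\omega\le w<2\omega$, where $\omega=2^i\psi$. Each has length $O(\omega^2)$. Summing over the intervals gives
$$m\int\kappa\le C\sum_\omega\big(mu^2/\omega+L\sqrt{mu\omega}+L^2\big)\le C\big(mu^{3/2}+L^2\sqrt{mu}\big).$$

It remains to compare the change in the count with $M/\pi$ times the change in area. On one interval, $s$ and $\kappa$ are monotone. For $\varphi=\varphi_\pm$, the length of the interval times the sum of $\sup|\varphi|$ and the total variation of $\varphi$ is therefore at most
$$C\big(u\omega+u^2/\omega+L\sqrt{u\omega/m}+L^2/m\big)\le Cu.$$

Divide the interval into $2^j$ equal parts. Let $\varphi_j$ be the step function agreeing with $\varphi$ at their left endpoints, and let $\varphi_{-1}=0$. The region between the boundaries shifted by $\varphi_{j-1}$ and $\varphi_j$ consists of at most $2^j$ pieces, of total area at most $C2^{-j}u$. Each piece is bounded by two horizontal lines and two translates of a half-circle, so (1) applies to it. By the Cauchy–Schwarz inequality, the total error on these pieces is at most $CL(\sqrt{mu}+2^j)$.

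Stop at a level $J$ with $2^J\asymp\sqrt{mu}$. The region between the shifts $\varphi_J$ and $\varphi$ lies in $2^J$ such pieces, of total area at most $C2^{-J}u$. Both its count and $m$ times its area are at most $CL\sqrt{mu}$.

There are $O((\ln m)^2)=O(L)$ pairs of an interval and a level. Hence, for small $c_0$,
$$|Z|\ge\Phi(V)\ge m+g-C\big(mu^{3/2}+L^2\sqrt{mu}\big)\ge m+g-C\big(c_0^{3/2}+c_0^{1/2}\big)g\ge m.$$

**Step 4: A stationary design.** Tile the plane by translates of $[-20,20]^2$, with a uniform random shift independent of $\Phi$. Regularity of a tile depends only on its own BSs, and so does the graph of a regular tile.

In each regular tile, choose the lexicographically first family of $m$ disjoint paths and color them $1,\dots,m$. Give every remaining BS color $1$. This design is stationary and satisfies
$$P(\chi)\ge(1-m^{-3})\,\frac{2u}{1600},$$
which proves Theorem 2.

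## References

[1] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless video content delivery through distributed caching helpers," arXiv:1109.4179.

[2] E. Altman, K. Avrachenkov, and J. Goseling, "Coding for caches in the plane," arXiv:1309.0604.

[3] D. Jiang and Y. Cui, "Partition-based caching in large-scale SIC-enabled wireless networks," arXiv:1610.09526.

[4] Z. Chen, J. Lee, T. Q. S. Quek, and M. Kountouris, "Cooperative caching and transmission design in cluster-centric small cell networks," arXiv:1601.00321.

[5] D. Malak, M. Al-Shalash, and J. G. Andrews, "Spatially correlated content caching for device-to-device communications," *IEEE Trans. Wireless Commun.*, vol. 17, 2018.

[6] S. Smorodinsky and Y. Yuditsky, "Polychromatic coloring for half-planes," arXiv:1006.3191.

[7] P. Balister, B. Bollobás, A. Sarkar, and M. Walters, "Sentry selection in wireless networks," *Adv. Appl. Probab.*, vol. 42, 2010.

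[8] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press, 1995.

[9] D. M. Oberlin, "Affine dimension: Measuring the vestiges of curvature," *Michigan Math. J.*, vol. 51, 2003.

[10] S. Kumar, T. H. Lai, and A. Arora, "Barrier coverage with wireless sensors," in *Proc. ACM MobiCom*, 2005.

[11] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, vol. 4, 1984.

[12] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[13] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, vol. 13, 1998.

[14] D. T. Lee, "On $k$-nearest neighbor Voronoi diagrams in the plane," *IEEE Trans. Comput.*, vol. C-31, 1982.
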